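# APPROXIMATING COMMON NEIGHBORS VIA SAMPLING: A PROOF BY THE UNION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ribeiro (2025) estimates the number of common neighbors of every pair of distinct vertices by sampling vertices, edges or wedges, with sample sizes that depend on the graph only through its maximum degree. That analysis rests on the optimal sampling theorems of VC-dimension theory. We prove the same guarantees, sample-size formulas and running times from one Chernoff calculation, given in full, and one union bound. The leading constant is 4 for additive error. For relative error with threshold $\eta\in(0,1)$ it is $3+4/\ln(1/\eta)$, which is below 9 when $\eta\le 1/2$. We show that no absolute constant works if both the threshold and the failure probability may approach 1. For edge sampling, the same argument also removes the maximum degree from the sample size.

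Keywords: Common neighbors. Sample complexity. Union bound.

## 1 INTRODUCTION

For distinct vertices $u,v$ of a graph $G=(V,E)$, let $c(u,v)=|N(u)\cap N(v)|$ be their number of *common neighbors* (CN). Many similarity measures on networks are built from this count. After normalization, it is the probability that a random vertex, edge or wedge falls in a set determined by $u$ and $v$. A single sample therefore gives estimates for all pairs, and the question is how large it must be for all of them to be accurate.

Giving every pair the same share of the failure probability introduces a term $\log|V|$ in the sample size. Ribeiro (2025) turns to the VC dimension to replace it by $\log\Delta$, where $\Delta$ is the maximum degree. We keep the union bound and give each pair a share proportional to the probability being estimated. These probabilities have a small sum, however many pairs there are.

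### 1.1 OUR RESULTS

The main result of Ribeiro (2025) consists of an additive and a relative guarantee for each sampling strategy (Theorems 5, 8, 11 and 15–17 there). For fixed error parameters, the running times are $O(\Delta^2\lg\Delta+|E|)$ for vertices, $O(\Delta\lg\Delta+|E|)$ for edges and $O(|E|)$ for wedges. We prove the six guarantees and their running times in Theorems 2–4, for the same estimators and sample-size formulas. The whole probabilistic argument is in Section 2.2.

Ribeiro's formulas contain unspecified constants, $b$ for additive error and $b'$ for relative error with threshold $\eta$. We obtain $b=4$ and $b'=3+4/\ln(1/\eta)$. Thus $b'=9$ serves for all $\eta\le1/2$, and $b'=15$ for all $\eta\le0.7$. The value $1/2$ used for both constants in Ribeiro's experiments is an empirical choice, proved neither there nor here.

We add two complements, which the main proof does not use. First, edge sampling works with a sample size that does not depend on the graph at all (Theorem 5). Second, the relative guarantees are false if read with one absolute constant $b'$ for all parameters in $(0,1)$. For vertex sampling, our $b'$ has the best possible order of growth as $\eta\to1$ (Proposition 2). For edge and wedge sampling, $b'=21$ serves for every $\eta$ if the failure probability is at most $1/2$.

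### 1.2 RELATED WORK

The estimators, the wedge sampler and the counts in Proposition 1 are due to Ribeiro (2025). Following the approach of Riondato and Kornaropoulos (2016), Ribeiro converts these counts into VC-dimension bounds and then applies the theorem of Li et al. (2001), in the forms given by Har-Peled and Sharir (2011). The difficulty lies in that theorem, whose original proof combines symmetrization and chaining. Csikós and Mustafa (2020) give a simpler proof for finite set systems, with all parameters below $1/2$. It still needs an inductive reduction of the ground set, a packing lemma and chaining.

The idea of controlling many estimates through the sizes of their means is not ours. The closest work we know is by Pellegrina and Vandin (2023, Section 4.3). They bound the sample size for betweenness centrality through the sum of all centralities, combining concentration inequalities with a combinatorial optimization argument, and they also treat relative deviations. Earlier, Borassi and Natale (2016) used a weighted union bound for the same problem.

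Cohen and Kontorovich (2023) and Blanchard and Voráček (2023) study the largest additive error in an arbitrary family of Bernoulli means. The former paper includes a criterion, credited to Berend, in terms of sums of powers of the means. Up to constants, it also offers another route to the additive case of our Theorem 1, through the Kearns–Saul inequality, a maximal inequality and McDiarmid's inequality.

Our Lemma 1 is a weakened form of the inequality of Bennett (1962), proved by the method of Chernoff (1952). Our contribution is to observe that this form can be summed directly over all pairs. This gives the additive and relative guarantees together, with none of the other tools above.

## 2 PRELIMINARIES

We fix notation and prove the sampling bound. Throughout, $\lg$ is the base-2 logarithm and $\epsilon,\delta\in(0,1)$.

### 2.1 GRAPH THEORY

Graphs are finite, simple and undirected. A vertex $v$ has neighborhood $N(v)$ and degree $\delta_v$. A *wedge* is an unoriented path with two edges, and $W$ is the set of wedges. A *pair* is an unordered pair of distinct vertices. We assume $\Delta\ge2$, since otherwise $c(u,v)=0$ for every pair.

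### 2.2 SAMPLE COMPLEXITY

Draw $m$ independent samples from a probability space. For an event of probability $p$, let $\hat p$ be the fraction of the samples that fall in it.

**Lemma 1.** *Let $\eta\in(0,1]$ and $k=\epsilon^2\eta m/2$. Then*

$$\Pr\big(|\hat p-p|>\epsilon\max\{p,\eta\}\big)\le 2\left(\min\left\{\frac12,\frac p\eta\right\}\right)^{k}.$$

*Proof.* The case $p=0$ is trivial. Otherwise put $q=\max\{p,\eta\}$, $L=\ln(1+q/p)$ and $t=\epsilon^2qm/2\ge k$. For $\lambda=\pm\epsilon L$,

$$e^\lambda-1-\lambda\le\epsilon^2\sum_{j\ge2}\frac{L^j}{j!}\le\frac{\epsilon^2L}{2}\sum_{j\ge2}\frac{L^{j-1}}{(j-1)!}=\frac{\epsilon^2L}{2}\cdot\frac qp .$$

By independence and $1+x\le e^x$,

$$\mathbb E\,e^{\lambda m(\hat p-p)}=\big(1+p(e^\lambda-1)\big)^m e^{-\lambda mp}\le e^{mp(e^\lambda-1-\lambda)}\le e^{tL}.$$

If $|\hat p-p|>\epsilon q$, then $\lambda m(\hat p-p)>2tL$ for one of the two signs. By Markov's inequality, this has probability at most $2e^{-tL}\le2e^{-kL}$. Finally, $e^{-L}=p/(p+q)\le\min\{1/2,\,p/\eta\}$. □

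**Theorem 1.** *Let $\eta\in(0,1]$ and $\sigma\ge1$. Consider finitely many events whose probabilities $p_i$ sum to at most $\sigma$. If*

$$m\ge\frac{2}{\epsilon^2\eta}\lg\frac{4\sigma}{\eta\delta},$$

*then, with probability at least $1-\delta$, every $i$ satisfies $|\hat p_i-p_i|\le\epsilon\max\{p_i,\eta\}$.*

*Proof.* Here $k\ge\lg\frac{4\sigma}{\eta\delta}\ge1$. By Lemma 1, the estimate of $p_i$ fails with probability at most

$$2\cdot\frac{p_i}{\eta}\cdot\Big(\frac12\Big)^{k-1}\le\frac{p_i}{\sigma}\,\delta .$$

Summing over $i$ gives at most $\delta$. □

## 3 NORMALIZED ESTIMATES

We now apply Theorem 1 to the three strategies, which can be handled together.

### 3.1 RANGE SPACES

Each strategy samples uniformly from a set $X$ and assigns an event $R_{uv}\subseteq X$ to each pair, as in Table 3.1. The three events have $c(u,v)$, $2c(u,v)$ and $c(u,v)$ elements, respectively. Hence the probability of $R_{uv}$ is the *normalized CN*

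$$p_{uv}=c(u,v)/Z.$$

| Strategy | $X$ | $R_{uv}$ | $Z$ | $\sigma$ | $d$ |
|---|---|---|---|---|---|
| vertex | $V$ | common neighbors of $u$ and $v$ | $\lvert V\rvert$ | $\Delta^2/2$ | $\lfloor2\lg\Delta\rfloor$ |
| edge | $E$ | edges joining $u$ or $v$ to a common neighbor | $\lvert E\rvert/2$ | $2\Delta$ | $\lfloor\lg\Delta\rfloor+2$ |
| wedge | $W$ | wedges with endpoints $u$ and $v$ | $\lvert W\rvert$ | $1$ | $1$ |

Table 3.1: The three strategies. The number $d$ is Ribeiro's VC-dimension bound. Here it serves only to write the sample sizes.

**Proposition 1.** *For each strategy, $\sum_{\{u,v\}}p_{uv}\le\sigma$.*

*Proof.* The sum is the expected number of pairs whose event contains a random element of $X$. A vertex $x$ lies in the events of the $\binom{\delta_x}{2}\le\Delta^2/2$ pairs of its neighbors. An edge $\{x,y\}$ lies in the events of the pairs $\{x,z\}$ with $z\in N(y)\setminus\{x\}$ and $\{y,z\}$ with $z\in N(x)\setminus\{y\}$. There are fewer than $2\Delta$ of these. A wedge lies only in the event of its endpoints. □

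It remains to compare $\sigma$ with $d$. In the first two rows, $\sigma\le2^d$ and $d\ge2$. In the third, $\sigma=d=1$. So $\lg(4\sigma)\le2d$ in every row. Since $2\lg x\le3\ln x$ for $x\ge1$, every $\eta\in(0,1]$ satisfies

$$2\lg\frac{4\sigma}{\eta\delta}\le4d+3\ln\frac1\eta+3\ln\frac1\delta. \tag{3.1}$$

### 3.2 ALGORITHM

Ribeiro's three normalized algorithms are the instances of the following procedure.

> **Algorithm 1:** NormalizedCN$(G,m)$
>
> **input:** graph $G$, a strategy from Table 3.1, sample size $m$
> **output:** estimates $\hat p_{uv}$ for all pairs
>
> 1. Start with an empty table, in which absent entries mean zero.
> 2. Repeat $m$ times, independently: draw $s$ uniformly from $X$, and add $1/m$ to $\hat p_{uv}$ for each pair with $s\in R_{uv}$.
> 3. Return the table.

**Theorem 2.** *For each strategy and any constant $b\ge4$, Algorithm 1 with*

$$m=\left\lceil\frac b{\epsilon^2}\Big(d+\ln\frac1\delta\Big)\right\rceil$$

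*satisfies, with probability at least $1-\delta$, $|\hat p_{uv}-p_{uv}|\le\epsilon$ for all pairs.*

*Proof.* By Proposition 1 and (3.1), Theorem 1 applies with $\eta=1$. □

For running times we follow Ribeiro in treating the error parameters as constants and leaving zero entries implicit. The graph is given by an edge list and adjacency arrays. Arithmetic, random number generation and table access have unit cost.

**Theorem 3.** *If $m=O(d)$, as in Theorem 2, then Algorithm 1 takes time $O(\Delta^2\lg\Delta+|E|)$ with vertex sampling, $O(\Delta\lg\Delta+|E|)$ with edge sampling, and $O(|E|)$ with wedge sampling.*

*Proof.* One pass over the edges gives the nonzero degrees and $\Delta$. The proof of Proposition 1 lists the entries changed by one sample. They number $O(\Delta^2)$, $O(\Delta)$ and one, while $m$ is $O(\lg\Delta)$, $O(\lg\Delta)$ and $O(1)$, respectively. Drawing a vertex or an edge takes constant time.

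To draw a wedge, choose an oriented edge $(u,w)$ with probability proportional to $\delta_w-1$, and then choose $v$ uniformly in $N(w)\setminus\{u\}$. The weight of $(u,w)$ is the number of oriented wedges that begin with it. So the weights sum to $2|W|$, and each oriented wedge has probability $1/(2|W|)$. Computing this sum, and making each of the $O(1)$ draws, takes $O(|E|)$ time by scanning the edges. □

## 4 COMMON NEIGHBORS ESTIMATION

Section 4.1 completes the proof of Ribeiro's result. Sections 4.2 and 4.3 contain the two complements.

### 4.1 DENORMALIZATION

Ribeiro's unnormalized algorithms run Algorithm 1 and multiply each stored entry by $Z$, returning $\hat c(u,v)=Z\hat p_{uv}$.

**Theorem 4.** *Let $\eta\in(0,1)$ and $b'\ge3+4/\ln(1/\eta)$. For each strategy, the sample size*

$$m=\left\lceil\frac{b'}{\epsilon^2\eta}\Big(d\ln\frac1\eta+\ln\frac1\delta\Big)\right\rceil \tag{4.1}$$

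*ensures that*

$$\Pr\Big(|\hat c(u,v)-c(u,v)|\le\epsilon\max\{c(u,v),Z\eta\}\ \text{ for all pairs}\Big)\ge1-\delta. \tag{4.2}$$

*For fixed $\epsilon,\delta,\eta,b'$, the running times are those of Theorem 3.*

*Proof.* Since $d\ge1$, we have $\epsilon^2\eta m\ge4d+3\ln\frac1\eta+3\ln\frac1\delta$. By Proposition 1 and (3.1), Theorem 1 applies. Multiplying its error bound by $Z$ gives (4.2). Theorem 3 applies because $m=O(d)$. □

### 4.2 EDGE SAMPLING WITHOUT THE MAXIMUM DEGREE

The proof of Theorem 1 keeps one factor $p/\eta$ from Lemma 1. For edge sampling it pays to keep two.

**Theorem 5.** *Let $\eta\in(0,1]$. Edge sampling satisfies (4.2) whenever*

$$m\ge\frac2{\epsilon^2\eta}\lg\frac{64}{\eta^2\delta}.$$

*Proof.* Since $c(u,v)^2\le\delta_u\delta_v$,

$$\sum_{\{u,v\}}p_{uv}^2\le\frac4{|E|^2}\cdot\frac12\Big(\sum_{v}\delta_v\Big)^2=8.$$

Here $k\ge\lg\frac{64}{\eta^2\delta}\ge2$. By Lemma 1, the probability that some pair fails is at most

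$$\sum_{\{u,v\}}2\Big(\frac{p_{uv}}\eta\Big)^2\Big(\frac12\Big)^{k-2}\le\frac{64}{\eta^2}\,2^{-k}\le\delta.\qquad\square$$

### 4.3 THRESHOLDS CLOSE TO ONE

Suppose $\delta\le1/2$. For edge and wedge sampling, Theorems 5 and 1 show that $\epsilon^2\eta m\ge12+6\ln\frac1\eta+3\ln\frac1\delta$ suffices. Since $12\le18\ln\frac1\delta$, these two strategies may use $b'=21$ in (4.1) for every $\eta\in(0,1)$.

In general, however, $b'$ cannot be absolute, because the term $d\ln(1/\eta)$ vanishes as $\eta\to1$.

**Proposition 2.** *Let $m$ be given by (4.1), with $b'>0$.*

*(i) For each strategy and each fixed $b'$, the guarantee (4.2) fails for some graph and some $\epsilon,\delta,\eta\in(0,1)$.*

*(ii) Fix $\epsilon=1/5$ and any $\delta,\eta\in(0,1)$. If vertex sampling satisfies (4.2) on all graphs, then $b'\ge\eta/(50\ln(1/\eta))$.*

*Proof.* For (i), take a triangle and $\epsilon=1/2$. When $\eta$ and $\delta$ are close enough to 1, we have $m=1$. With vertex or wedge sampling, every $p_{uv}$ is $1/3$ and one estimate is 1. With edge sampling, every $p_{uv}$ is $2/3$ and one estimate is 0. So some normalized error always equals $2/3>\epsilon$.

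For (ii), let $V=\mathbb F_2^{2r}$, and join $x$ to $y$ when

$$B(x,y)=\sum_{i=1}^r(x_iy_{r+i}+x_{r+i}y_i)=1.$$

The form $B$ is symmetric and nondegenerate, and $B(x,x)=0$. The graph is therefore simple, with $\lg\Delta=2r-1$.

If $m\le2r-1$, then for any samples $s_1,\dots,s_m$ the equations $B(u,s_i)=0$ have a solution $u\ne0$. Any $v\notin\{0,u\}$ is linearly independent of $u$, so $p_{uv}=1/4>\epsilon$, while $\hat p_{uv}=0$. Thus (4.2) forces $m>\lg\Delta$ for every $r$. By (4.1), $m/\lg\Delta$ tends to $50b'\ln(1/\eta)/\eta$ as $r\to\infty$, so this limit is at least 1. □

## 5 CONCLUSION

The six guarantees follow from two facts: the failure probability of an estimate is at most a small multiple of the probability it estimates, and one sample affects few pairs. Theorem 1 uses nothing about graphs, so it applies to any family of frequency estimates in which a sample changes few counters on average. It does not replace VC theory for families whose probabilities have a large sum.
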